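# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Dorosiewicz's multiplier rule for differentiable set functions on a bounded nonatomic measure space, with finitely many inequality constraints and a pointwise constraint. Neither Lyapunov's convexity theorem nor its generalization is used. The only tools are separation in Euclidean space and the intermediate value property of one scalar measure, which we prove. We also correct a misprint in the published regularity condition.

2020 Mathematics Subject Classification. 90C48, 90C46.

## 1. Introduction

This paper concerns first-order conditions for problems whose unknowns are measurable sets. Such conditions were obtained by Morris [6] for one set and by Corley [2] for several. Dorosiewicz [4, Theorem 5.1] added a pointwise constraint on the characteristic functions. His proof first generalizes Lyapunov's convexity theorem by the method of Lindenstrauss [5], using weak-∗ compactness, the Krein–Milman theorem and measurable selection. This makes the set of linearized values convex. A second application of Lyapunov's theorem then produces small variations of the optimal solution. Other proofs of Lyapunov's theorem could be substituted (cf. [1]), but every proof of the multiplier rule known to us passes through that theorem.

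We show that it is not needed. Since the constraints are inequalities, a vector integral only has to be bounded from above. On a set where the integrand is at most a constant vector $c$, its integral over any subset $E$ is at most $\mu(E)c$. If the variations are placed inside such sets, only the *numbers* $\mu(E)$ have to be prescribed.

The scheme of combining disjoint small variations and then separating is that of the needle variations of Pontryagin et al. [7]. See also [3], where Remark 4 suggests placing needles on sets along which a measurable control is continuous. Our scalar lemma is essentially Sierpiński's theorem [8]. Wachsmuth [9, Theorem 3.4] combines that theorem with sublevel sets for an integral functional under one constraint on the measure of the support, but turns to Lyapunov's theorem for more general functionals [9, Lemma 4.2 and Theorem 5.2]. Our contribution is the choice of the set to be separated, (5.4) below. It lets the needle scheme work on an abstract measure space with no convexity theorem.

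Section 2 states the problem, and Sections 3 and 4 contain the scalar lemma and the definition of the derivative. Section 5 proves the theorem and explains the misprint.

## 2. The optimization problem

Let $(X,M,\mu)$ be a measure space with $\mu$ nonnegative and bounded. Throughout, $\mu$ is *nonatomic*: every set of positive measure splits into two measurable sets of positive measure. For $S=(S_1,\dots,S_k)\in M^k$, put $\chi_S=(\chi_{S_1},\dots,\chi_{S_k})$. Every measurable map $X\to\{0,1\}^k$ is of this form.

Given functions $F_0,\dots,F_s:M^k\to\mathbb R$ and nonempty sets $v(x)\subset\{0,1\}^k$ for $x\in X$, consider the problem

$$F_0(S)\longrightarrow\min, \tag{2.1}$$

subject to

$$F_i(S)\le 0\quad (i=1,\dots,s), \tag{2.2}$$

$$\chi_S(x)\in v(x)\quad\text{for $\mu$-almost all } x\in X. \tag{2.3}$$

**Definition 2.1.** An element $S\in M^k$ is *admissible* if it satisfies (2.3). It is an *optimal solution* if it satisfies (2.2) and (2.3) and minimizes $F_0$ among all such elements.

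Inequalities between vectors are read coordinatewise. In particular, $z<0$ means that every coordinate of $z$ is negative.

## 3. A property of nonatomic measure

The case $n=1$ of the following lemma is Sierpiński's theorem. We include the standard exhaustion proof.

**Lemma 3.1.** *Let $A_1,\dots,A_n\in M$ and $m_1,\dots,m_n\ge0$, with $m_1+\dots+m_n\le\mu(A_j)$ for every $j$. Then there are pairwise disjoint measurable sets $E_j\subset A_j$ with $\mu(E_j)=m_j$.*

**Proof.** Let $n=1$, and call a measurable subset of $A_1$ *small* if its measure is at most $m_1$. Starting from $B_0=\emptyset$, choose a small set $B_r\supset B_{r-1}$ whose measure is within $1/r$ of the supremum over all small sets containing $B_{r-1}$. The union $E_1=\bigcup_r B_r$ is small. Any small set containing it has measure at most $\mu(E_1)+1/r$ for every $r$, hence exactly $\mu(E_1)$.

Suppose that $\mu(E_1)<m_1$. Split $A_1-E_1$ into two parts of positive measure, keep the lighter one, and repeat. This yields $D\subset A_1-E_1$ with $0<\mu(D)\le m_1-\mu(E_1)$. Then $E_1\cup D$ is small and has larger measure than $E_1$, a contradiction.

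For general $n$, choose the sets in turn. The set $A_j-(E_1\cup\dots\cup E_{j-1})$ has measure at least $m_j$, so the first case applies to it. □

## 4. Derivatives of set functions

For $S,T\in M^k$, let $\rho(S,T)=\sum_{l=1}^k\mu(S_l\triangle T_l)$. For a nonatomic measure, [4, Definition 4.1] takes the following form.

**Definition 4.1.** The function $F_i$ is *differentiable* at $S^*$ if there is an integrable map $f_i:X\to\mathbb R^k$, its *derivative*, such that

$$F_i(S)=F_i(S^*)+\int_X f_i\cdot(\chi_S-\chi_{S^*})\,d\mu+o(\rho(S,S^*)). \tag{4.1}$$

When this holds for $i=0,\dots,s$, we write $F=(F_0,\dots,F_s)$ and

$$g_S(x)=\big(f_i(x)\cdot(\chi_S(x)-\chi_{S^*}(x))\big)_{i=0,\dots,s}\in\mathbb R^{s+1},$$

so that

$$F(S)=F(S^*)+\int_X g_S\,d\mu+o(\rho(S,S^*)). \tag{4.2}$$

The vector $g_S(x)$ depends on $S$ only through $\chi_S(x)$, and it vanishes where $\chi_S(x)=\chi_{S^*}(x)$.

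## 5. Properties of optimal solutions

The following is [4, Theorem 5.1], with the misprint in (5.3) corrected (see Example 5.3). The measurability of $v$, assumed there, is not needed.

**Theorem 5.1.** *Let $\mu$ be bounded and nonatomic, and let $S^*$ be an optimal solution of (2.1)–(2.3). Suppose that $F_0,\dots,F_s$ are differentiable at $S^*$, with derivatives $f_0,\dots,f_s$.*

(1) *There is a nonzero vector $\lambda=(\lambda_0,\dots,\lambda_s)\ge0$ such that, for every admissible $S$,*

$$\sum_{i=0}^s\lambda_i\int_X f_i\cdot(\chi_S-\chi_{S^*})\,d\mu\ge0, \tag{5.1}$$

*and*

$$\lambda_iF_i(S^*)=0\quad(i=1,\dots,s). \tag{5.2}$$

*In fact, $\lambda\cdot g_S\ge0$ almost everywhere for every admissible $S$.*

(2) *If some admissible $\hat S$ satisfies*

$$F_i(S^*)+\int_X f_i\cdot(\chi_{\hat S}-\chi_{S^*})\,d\mu<0\quad(i=1,\dots,s), \tag{5.3}$$

*then one can take $\lambda_0=1$.*

**Proof.** Subtracting a constant from $F_0$, assume that $F_0(S^*)=0$. Then $b=F(S^*)\le0$, and by optimality no admissible $S$ has $F(S)<0$. Define

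$$C=\big\{c\in\mathbb R^{s+1}:\ \mu(\{g_S\le c\})>0\text{ for some admissible }S\big\}, \tag{5.4}$$

and let $K$ be the convex hull of $C\cup\{b\}$.

**Step 1.** *No $z\in K$ satisfies $z<0$.* Write $z$ as a convex combination $t_0b+t_1c_1+\dots+t_nc_n$ with $c_j\in C$. Choose admissible $S^1,\dots,S^n$ such that the sets $A_j=\{g_{S^j}\le c_j\}$ have positive measure. For all sufficiently small $\varepsilon\in(0,1)$, Lemma 3.1 gives disjoint sets $E_j\subset A_j$ with $\mu(E_j)=\varepsilon t_j$ for $j=1,\dots,n$.

Define $T^\varepsilon\in M^k$ by letting $\chi_{T^\varepsilon}$ equal $\chi_{S^j}$ on $E_j$ and $\chi_{S^*}$ outside these sets. Then $T^\varepsilon$ is admissible and $\rho(T^\varepsilon,S^*)\le k\varepsilon$. Moreover, $g_{T^\varepsilon}\le c_j$ on $E_j$, and $g_{T^\varepsilon}=0$ outside these sets. By (4.2) and the inequality $b\le\varepsilon t_0b$,

$$F(T^\varepsilon)\le b+\varepsilon\sum_{j=1}^n t_jc_j+o(\varepsilon)\le\varepsilon z+o(\varepsilon). \tag{5.5}$$

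If $z<0$, this gives $F(T^\varepsilon)<0$ for small $\varepsilon$, which is impossible.

**Step 2.** *Proof of (1).* The nonempty convex sets $K$ and $\{y:y<0\}$ are disjoint. By the separation theorem in $\mathbb R^{s+1}$, there is $\lambda\ne0$ with $\lambda\cdot y\le\lambda\cdot z$ for all $y<0$ and $z\in K$. Letting one coordinate of $y$ tend to $-\infty$ shows that $\lambda\ge0$. Letting $y\to0$ shows that $\lambda\cdot z\ge0$ on $K$.

In particular, $\lambda\cdot b\ge0$. Every term of this sum is nonpositive, so (5.2) follows.

Now let $S$ be admissible. Every vector can be approximated from above by rational vectors, so

$$\{\lambda\cdot g_S<0\}\subset\bigcup_{c\in\mathbb Q^{s+1},\ \lambda\cdot c<0}\{g_S\le c\}. \tag{5.6}$$

No $c$ with $\lambda\cdot c<0$ belongs to $C$, so the right side is a countable union of null sets. Thus $\lambda\cdot g_S\ge0$ almost everywhere, and integration gives (5.1).

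**Step 3.** *Proof of (2).* By Step 2, $\lambda\cdot\big(b+\int_X g_{\hat S}\,d\mu\big)\ge0$. If $\lambda_0=0$, then some other $\lambda_i$ is positive, and (5.3) makes this expression negative. Hence $\lambda_0>0$, and we divide $\lambda$ by $\lambda_0$. □

The pointwise conditions of [4, Corollaries 5.2 and 5.3], read almost everywhere, are special cases of the next statement.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, suppose that $v$ is measurable. Then, for almost all $x$, the vector $\chi_{S^*}(x)$ minimizes $\sum_{i=0}^s\lambda_if_i(x)\cdot a$ over $a\in v(x)$.*

**Proof.** For $a\in\{0,1\}^k$, let $\chi_S$ equal $a$ on the measurable set $\{x:a\in v(x)\}$ and $\chi_{S^*}$ elsewhere. Then $S$ is admissible, so $\lambda\cdot g_S\ge0$ outside a null set. Discard these $2^k$ null sets. □

**Example 5.3.** Condition (5.3) is printed in [4] with $F_i(\hat S)$ in place of $F_i(S^*)$, although the proof there uses $F_i(S^*)$ (see [4, (5.21)]). With the printed condition, assertion (2) is false.

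Take Lebesgue measure on $X=[0,1]$, $k=s=1$, and $v\equiv\{0,1\}$. Writing $t=\mu(S)$, put

$$F_0(S)=t(2t-1),\qquad F_1(S)=t^2(1-2t).$$

The constraint $F_1(S)\le0$ means that $t=0$ or $t\ge1/2$, and in both cases $F_0(S)\ge0$. So $S^*=\emptyset$ is optimal, and the derivatives there are $f_0\equiv-1$ and $f_1\equiv0$. The printed condition holds for $\hat S=X$, since $F_1(X)=-1$. But (5.1) with $S=X$ reads $-\lambda_0\ge0$, which excludes $\lambda_0=1$.
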